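# The Sharp Gain from Multiple Parameters in Newton-relaxed Multisplitting USAOR Methods with a Common Splitting and Positive Definite Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Newton-relaxed multisplitting USAOR method of Zhang, Li and Li [1], each processor has its own relaxation parameters. We determine how much can be gained from this freedom alone. The processors share one triangular splitting, the weights are scalar, all parameters lie in $[0,2]$, and the inner iteration counts are bounded. The diagonally scaled Jacobian at the solution, $A=I-L-L^T$, is positive definite with $\lambda_{\min}(A)\ge1/\kappa$ and $\|L\|_2\le b$. We measure speed by one minus the energy norm of the iteration matrix. For fixed $K$ and $b$, the largest factor by which any number of processors can beat $K$ optimally tuned processors has exact order $\kappa^{1/(4K+1)}$ if $b>1/2$ and $\kappa^{1/(4K+2)}$ if $b=1/2$. One additional processor attains this order, and for $b=1/2$ it does so on M-matrices. When each processor uses the same parameters in both half-sweeps, the orders are $\kappa^{1/(2K+1)}$ and $\kappa^{1/(2K+2)}$, and they hold for the R-factor. We also find the exact order of the best speed with $K$ processors for Riesz fractional diffusion matrices of order $1<\nu\le2$.

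**Keywords:** Nonlinear equations, Matrix multisplitting, USAOR method, Optimal parameters, M-matrix

## 1 Introduction

Consider the nonlinear system

$$F(x)=0,\qquad F:\Omega\subset R^N\to R^N, \tag{1}$$

with a solution $x^*$ in the interior of $\Omega$. For large $N$ the Newton equations of (1) are usually solved approximately by an inner iteration, and matrix multisplitting is one way to carry out this iteration in parallel.

In 1985, O'Leary and White [2] introduced multisplittings and treated, among other cases, positive definite matrices with scalar weights. In 1989, Frommer and Mayer [3] proved the convergence of relaxed multisplitting methods for H-matrices. In [4], Fuster, Migallón and Penadés studied non-stationary AOR versions. Multi-parameter versions were analysed by Bai, Wang and Evans [5] and by Zhang, Huang and Gu [6]. In [7], Li combined multisplitting with Newton's method. In [1], Zhang, Li and Li gave each processor four USAOR parameters of its own and established local convergence for H-matrix Jacobians. They suggested that well-chosen parameters make the method faster, and left this for further work.

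In Section 2 of [1], every $L_t$ is strictly lower triangular and every $U_t$ is strictly upper triangular. Taken literally, this forces all processors to use the same splitting, and only the parameters then make their sweeps different. (The experiment in [1] relaxes the condition on $U_t$.) This leads to our question.

*Can processors that differ only in their parameters beat one optimally tuned processor, and by how much at most?*

The closest earlier results concern other settings. For one SSOR parameter, Young [8] and Axelsson [9] obtained a speed of order at least $\kappa^{-1/2}$ under the condition $\|L\|_2\le1/2$. For the ADI method with commuting matrices, geometrically spaced parameters used in succession lower the exponent of $\kappa$; see Varga [10, Chapter 7]. Huang and O'Leary [11] and Bridson and Greif [12] combined several splittings inside Krylov methods. More recently, Oswald and Zhou [13] studied the effect of the ordering on SOR, and Khodak et al. [14] studied how to learn one SOR parameter. We know of no earlier estimate of the gain asked for above.

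We answer the question up to constant factors in the positive definite setting of Section 2. Theorem 3.2 reduces the optimization over all parameters to a maximization of one eigenvalue. Theorem 3.4 gives the sharp gain. Corollary 3.5 shows that about $\log_2\kappa$ processors with fixed parameters come within a factor $O(\log\kappa)$ of the best possible speed. No commutativity of $L$ and $L^T$ is assumed. We borrow the geometric spacing from ADI theory, and the use of stable decompositions from additive subspace correction theory [15].

We write $X\le Y$ for the positive semidefinite order and $\|\cdot\|$ for the Euclidean norm. We put $\langle x,y\rangle_A=y^TAx$ and $\|x\|_A^2=\langle x,x\rangle_A$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, which never depend on $\kappa$ or on the order of the matrix. We need three known facts.

**Lemma 1.1** ([16, Chapter 10]). Let $F$ be G-differentiable near $x^*$, and let $F'$ and a matrix function $G$ be continuous at $x^*$. Put $H(x)=I-G(x)F'(x)$ and consider

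$$x^{k+1}=x^k-\big[I+H(x^k)+\dots+H(x^k)^{l-1}\big]G(x^k)F(x^k). \tag{2}$$

The iteration map has Fréchet derivative $H(x^*)^l$ at $x^*$. If $\rho(H(x^*))<1$, then $x^*$ is a point of attraction and the R-factor is $\rho(H(x^*))^l$.

**Lemma 1.2** ([17]). If $X\ge0$ is a bounded operator, $V$ is an isometry and $0\le s\le1$, then $V^*X^sV\le(V^*XV)^s$.

**Lemma 1.3.** Let $Z$ be the lower shift matrix of order $n$. Let $r(v,z)$ be a power series with real, absolutely summable coefficients, and put $R=r(Z\otimes I,I\otimes Z)$.

(a) For real vectors $x,y$ we have $y^TRx=\int r\,\hat x\,\overline{\hat y}$. Here $\hat x=\sum x_{jk}v^jz^k$, and the integral is the mean over $|v|=|z|=1$.

(b) Let $|v|=|z|=1$ and $y_n=n^{-1}(v^{-j}z^{-k})_{j,k=1}^n$. Then $\|y_n\|=1$, and as $n\to\infty$,
$$\|Ry_n-r(v,z)y_n\|\to0,\qquad \|R^Ty_n-\overline{r(v,z)}y_n\|\to0 .$$

The analogous statements hold in one variable.

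Both parts are immediate for monomials and follow in general by absolute summability.

## 2 Newton-relaxed USAOR Method with a Common Splitting

Write $F'(x^k)=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. The inner iteration of [1] for $F'(x^k)y=f$, with $K$ processors and scalar weights $E_t=w_tI$, is the following.

**Algorithm 1.** Given $y^0$, repeat (I) and (II) for $m=0,1,\dots,l-1$.

(I) For $t=1,\dots,K$ in parallel, set $y_t=y^m$ and apply $q_t$ times the two half-sweeps
$$y_t\leftarrow y_t+\alpha_t(D-\beta_tU)^{-1}(f-F'(x^k)y_t),$$
$$y_t\leftarrow y_t+\eta_t(D-\xi_tL)^{-1}(f-F'(x^k)y_t).$$

(II) Set $y^{m+1}=(1-\gamma)y^m+\gamma\sum_t w_ty_t$.

Taking $f=F'(x^k)x^k-F(x^k)$, $y^0=x^k$ and $x^{k+1}=y^l$ gives an iteration of the form (2).

We assume that $F$ satisfies the hypotheses of Lemma 1.1 and that $A=F'(x^*)$ is symmetric positive definite. Symmetric diagonal scaling preserves energy norms and spectral radii, so we take $D=I$ at $x^*$. Then $U=L^T$ and

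$$H=H(x^*)=(1-\gamma)I+\gamma\sum_{t=1}^Kw_t(Q_tP_t)^{q_t}, \tag{3}$$

where
$$P_t=I-\alpha_t(I-\beta_tU)^{-1}A,\qquad Q_t=I-\eta_t(I-\xi_tL)^{-1}A .$$

Fix an integer $\bar q\ge1$. A choice of parameters is *admissible* if

$$\alpha_t,\beta_t,\eta_t,\xi_t,\gamma\in[0,2],\qquad w_t\ge0,\qquad\sum_tw_t=1,\qquad1\le q_t\le\bar q .$$

This range contains all relaxation parameters allowed by Theorem 3.3 of [1]. The *best speed* with $K$ processors, and with any number of processors, is

$$g_K(A)=\sup\,(1-\|H\|_A),\qquad g_\infty(A)=\sup_Kg_K(A). \tag{4}$$

We treat two versions of (4) at once.

**Unsymmetric version.** The supremum is over all admissible choices. We put $p=2K$.

**Symmetric version.** We also require $\xi_t=\beta_t$ and $\eta_t=\alpha_t$, as in the experiment of [1]. We put $p=K$. Now $Q_t$ is the $A$-adjoint of $P_t$, so $H$ is $A$-self-adjoint and $\|H\|_A=\rho(H)$. By Lemma 1.1, this version of (4) describes the best R-factor of the Newton iteration.

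For $\kappa\ge2$ and $b\ge1/2$, let $\mathcal S(\kappa,b)$ be the class of real matrices $A=I-L-L^T$, of any order, such that $L$ is strictly lower triangular and

$$\lambda_{\min}(A)\ge1/\kappa,\qquad\|L\|\le b .$$

Put $\Lambda=1+2b\ge2$, so that $A\le\Lambda I$. Put $\tau=1$ if $b>1/2$ and $\tau=2$ if $b=1/2$. Table 1 summarizes Theorem 3.4.

**Table 1.** Order of the largest gain over $K$ optimally tuned processors on $\mathcal S(\kappa,b)$

| Version | Measure | $b=1/2$ | $b>1/2$ |
|---|---|---|---|
| symmetric | R-factor | $\kappa^{1/(2K+2)}$ | $\kappa^{1/(2K+1)}$ |
| unsymmetric | energy norm | $\kappa^{1/(4K+2)}$ | $\kappa^{1/(4K+1)}$ |

**Remark 2.1.** A symmetric H-matrix with unit diagonal lies in $\mathcal S(\kappa,1)$ whenever $\kappa\ge1/(1-\rho)$, where $\rho$ is the spectral radius of the entrywise absolute value of $L+U$. The case $b=1/2$ is Young's condition $\rho(LU)\le1/4$.

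## 3 Convergence Analysis

Let $A\in\mathcal S(\kappa,b)$, and put

$$S=U-L,\qquad R=I-2L=A+S,\qquad W=(R^TR)^{1/2}.$$

Note that $\|W\|\le\Lambda$. For a *node* $\sigma\in[0,1]$ define

$$M_\sigma=I-2(1-\sigma)L=\sigma I+(1-\sigma)R,\qquad C_\sigma=\sigma I+(1-\sigma)A,$$
$$B_\sigma=\tfrac12\big(M_\sigma^{-1}+M_\sigma^{-T}\big).$$

Thus $M_\sigma=C_\sigma+(1-\sigma)S$, and $C_\sigma$ is the symmetric part of $M_\sigma$. A half-sweep with parameter $\xi$ or $\beta$ has node $1-\xi/2$ or $1-\beta/2$.

**Lemma 3.1.** Let $0\le\sigma\le\sigma'\le1$.

(a) $C_\sigma\ge\max(\sigma,1/\kappa)I$, $\;A\le\Lambda C_\sigma$, and $C_\sigma\le(1+\Lambda)C_{\sigma'}$.

(b) $B_\sigma=M_\sigma^{-1}C_\sigma M_\sigma^{-T}=M_\sigma^{-T}C_\sigma M_\sigma^{-1}$, and
$$B_\sigma^{-1}=C_\sigma+(1-\sigma)^2S^TC_\sigma^{-1}S. \tag{5}$$

(c) $B_\sigma\ge\frac\sigma2(\sigma^2I+W^2)^{-1}$. If $b=1/2$, then also $B_\sigma\ge\frac12I$.

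(d) If $f$ lies in the spectral subspace of $W$ for $[\zeta,\infty)$, where $\zeta>0$, then $f^TB_\sigma f\le2\Lambda\|f\|^2/\zeta$.

**Proof.** Part (a) follows from $\kappa^{-1}I\le A\le\Lambda I$ and $C_\sigma\le\sigma'I+A$. The first formulas in (b) follow from $M_\sigma+M_\sigma^T=2C_\sigma$. Expanding $B_\sigma^{-1}=M_\sigma^TC_\sigma^{-1}M_\sigma$ and using $S^T=-S$ gives (5).

Since $R+R^T=2A\ge0$, we have

$$\frac{W^2}{4\Lambda^2}\le\sigma^2I+(1-\sigma)^2W^2\le M_\sigma^TM_\sigma\le2(\sigma^2I+W^2).$$

For the first inequality, treat $\sigma\le1/2$ and $\sigma>1/2$ separately. The last inequality and $B_\sigma\ge\sigma(M_\sigma^TM_\sigma)^{-1}$ give the first claim of (c). If $b=1/2$, then $\|I-M_\sigma\|\le1$. Hence $M_\sigma^TM_\sigma\le2C_\sigma$, and (b) gives $B_\sigma\ge I/2$.

In (d) we have $\|M_\sigma^{-T}f\|^2=f^T(M_\sigma^TM_\sigma)^{-1}f\le4\Lambda^2\|f\|^2/\zeta^2$, and $f^TB_\sigma f=f^TM_\sigma^{-T}f$. ∎

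We write $\|x\|_\sigma^2=x^TB_\sigma^{-1}x$. A *mixture* with $p$ nodes is a convex combination $B=\sum_{j=1}^pw_jB_{\sigma_j}$. Define

$$m_p(A)=\sup\{\lambda_{\min}(AB):B\text{ is a mixture with }p\text{ nodes}\},\qquad m_\infty(A)=\sup_pm_p(A).$$

Note that $\lambda_{\min}(AB)$ is the minimum of $(Ax)^TB(Ax)$ over $\|x\|_A=1$. It is also the largest $\delta$ with $B\ge\delta A^{-1}$.

**Theorem 3.2.** In either version, for every $A\in\mathcal S(\kappa,b)$ and every $K$,

$$\frac{m_p(A)}{8\Lambda}\le g_K(A)\le C\,m_p(A),$$

where $C$ depends only on $b$ and $\bar q$.

**Proof.** Let $\|x\|_A=1$ and $f=Ax$. Each half-sweep has the form $I-X$, where $X=\theta M_\sigma^{-1}A$ or $X=\theta M_\sigma^{-T}A$, with $0\le\theta\le2$. These two matrices are $A$-adjoints of each other, and we write $X^\dagger$ for the $A$-adjoint. By Lemma 3.1(a) and (b),

$$\langle Xx,x\rangle_A=\theta f^TB_\sigma f,\qquad\max\big(\|Xx\|_A^2,\|X^\dagger x\|_A^2\big)\le\Lambda\theta^2f^TB_\sigma f. \tag{6}$$

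In particular, $\|Xx\|_A^2\le\Lambda\theta\langle Xx,x\rangle_A$, and so $\|X\|_A\le2\Lambda$.

*Upper bound.* Write $(Q_tP_t)^{q_t}=(I-X_1)\cdots(I-X_{2q_t})$. Grouping the terms of the expanded product by their first and last factors gives

$$I-(Q_tP_t)^{q_t}=\sum_iX_i-\sum_{i<j}X_i(I-X_{i+1})\cdots(I-X_{j-1})X_j .$$

The quadratic form of a term in the second sum is at most $(1+2\Lambda)^{2\bar q}\|X_i^\dagger x\|_A\|X_jx\|_A$ in absolute value. Let $\sigma_t,\sigma_t'$ be the nodes of processor $t$, and put $B=\frac12\sum_tw_t(B_{\sigma_t}+B_{\sigma_t'})$. This is a mixture with $p$ nodes, since $\sigma_t=\sigma_t'$ in the symmetric version. By (6),

$$1-\|H\|_A\le\langle(I-H)x,x\rangle_A\le Cf^TBf. \tag{7}$$

Minimizing over $x$ proves the upper bound.

*Lower bound.* Let $B$ be a mixture with $p$ nodes. In the symmetric version, give each processor one node and its weight. In the unsymmetric version, give each processor two nodes and the sum of their weights. Take

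$$\alpha_t=\eta_t=1/\Lambda,\qquad q_t=1,\qquad\gamma=1/2. \tag{8}$$

Then $\|Xx\|_A^2\le\langle Xx,x\rangle_A$, so every half-sweep has energy norm at most one. With $Q_t=I-X_1$ and $P_t=I-X_2$, (6) gives

$$\langle(I-Q_tP_t)x,x\rangle_A\ge\langle(X_1+X_2)x,x\rangle_A-\tfrac12\|X_1^\dagger x\|_A^2-\tfrac12\|X_2x\|_A^2\ge\frac{f^T(B_{\sigma_t}+B_{\sigma_t'})f}{2\Lambda}.$$

The matrix $T=\sum_tw_tQ_tP_t$ satisfies $\|T\|_A\le1$, and $H=(I+T)/2$. Therefore

$$\|Hx\|_A^2\le1-\tfrac12\langle(I-T)x,x\rangle_A\le1-\frac{\lambda_{\min}(AB)}{4\Lambda}.$$

Taking square roots completes the proof. ∎

The next lemma gives two constraints on any matrix for which some mixture is fast.

**Lemma 3.3.** Let $B$ be a mixture with any number of nodes, and let $\delta=\lambda_{\min}(AB)$.

(a) If $f$ lies in the spectral subspace of $W$ for $[\zeta,\infty)$, where $\zeta>0$, then $f^TA^{-1}f\le2\Lambda\|f\|^2/(\delta\zeta)$.

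(b) $m_1(A)\ge\lambda_{\min}(AB_0)\ge\delta^2/(5\Lambda^2)$.

**Proof.** Part (a) follows from $\delta A^{-1}\le B$ and Lemma 3.1(d). For (b), we first show that

$$|y^TSx|\le2\Lambda\|x\|_\sigma\|y\|_{\sigma'}\qquad\text{for all }\sigma,\sigma'\in[0,1]. \tag{9}$$

Since $S$ is skew-symmetric, we may assume that $\sigma\le\sigma'$.

**Case 1:** $\sigma\ge1/2$. By (5), $\|x\|^2\le2\|x\|_\sigma^2$ and $\|y\|^2\le2\|y\|_{\sigma'}^2$. Now use $\|S\|\le2b\le\Lambda$.

**Case 2:** $\sigma<1/2$. By (5), $\|C_\sigma^{-1/2}Sx\|\le2\|x\|_\sigma$. By Lemma 3.1(a), $y^TC_\sigma y\le(1+\Lambda)\|y\|_{\sigma'}^2\le\Lambda^2\|y\|_{\sigma'}^2$. This proves (9).

Write $B=\sum_jw_jB_{\sigma_j}$ and put $x_j=B_{\sigma_j}B^{-1}x$. Then $x=\sum_jw_jx_j$ and

$$\Big(\sum_jw_j\|x_j\|_{\sigma_j}\Big)^2\le\sum_jw_j\|x_j\|_{\sigma_j}^2=x^TB^{-1}x\le\|x\|_A^2/\delta .$$

Decompose $y$ in the same way. Then (9) gives $|y^TSx|\le(2\Lambda/\delta)\|x\|_A\|y\|_A$, and so

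$$B_0^{-1}=A+S^TA^{-1}S\le(1+4\Lambda^2/\delta^2)A .$$

Finally, $\delta\le\Lambda$, because $B_\sigma\le C_\sigma^{-1}\le\Lambda A^{-1}$ for every $\sigma$. This proves (b). ∎

**Theorem 3.4.** Fix $b\ge1/2$, $K$ and $\bar q$. In either version, for all $\kappa\ge2$,

$$\sup_{A\in\mathcal S(\kappa,b)}\frac{g_{K+1}(A)}{g_K(A)}\;\asymp\;\sup_{A\in\mathcal S(\kappa,b)}\frac{g_\infty(A)}{g_K(A)}\;\asymp\;\kappa^{1/(2p+\tau)},$$

with constants depending only on $b$, $K$ and $\bar q$. If $b=1/2$, the order is attained by strictly diagonally dominant M-matrices.

**Proof.** Put $\mu=\kappa^{1/(2p+\tau)}$. By Theorem 3.2, it suffices to show that $m_\infty\lesssim\mu\,m_p$ on the whole class, and that $m_{p+1}\gtrsim\mu\,m_p$ for some member of it.

*Upper bound.* Let $\delta=\lambda_{\min}(AB)$ for an arbitrary mixture $B$. We show that $m_p\gtrsim\delta/\mu$.

**Case 1:** $\delta\ge1/\mu$. Lemma 3.3(b) gives $m_p\ge m_1\gtrsim\delta^2\ge\delta/\mu$.

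**Case 2:** $\delta<1/\mu$. Take

$$\sigma_j=\mu^{2-\tau-2j}\quad(j=1,\dots,p),\qquad\bar B=\frac1p\sum_jB_{\sigma_j}.$$

Thus $\sigma_1=\mu^{-\tau}$ and $\sigma_p=\mu^2/\kappa$. By Lemma 3.1(c), $\bar B\ge\psi(W)/(4p)$, where

$$\psi(\zeta)=(\tau-1)+\sum_{j=1}^p\frac{\sigma_j}{\sigma_j^2+\zeta^2}.$$

The function $\psi$ is decreasing, and $\psi(2\zeta)\ge\psi(\zeta)/4$.

Put $\zeta_i=2^i\mu/\kappa$ for those $i\ge0$ with $\zeta_i\le\Lambda$. Split an arbitrary vector as $f=f_*+\sum_if_i$, according to the spectral subspaces of $W$ for $[0,\zeta_0)$ and $[\zeta_i,2\zeta_i)$. On $[0,\zeta_0)$ we have $\psi\ge1/(2\sigma_p)$. Hence

$$f_*^TA^{-1}f_*\le\kappa\|f_*\|^2\le2\mu^2f_*^T\psi(W)f_* .$$

For the other pieces, Lemma 3.3(a) gives

$$f_i^TA^{-1}f_i\le\frac{8\Lambda}{\delta\,\zeta_i\psi(\zeta_i)}\,f_i^T\psi(W)f_i .$$

The triangle inequality in the $A^{-1}$-norm and the Cauchy–Schwarz inequality now yield

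$$f^TA^{-1}f\le\Big(2\mu^2+\frac{8\Lambda}{\delta}\sum_i\frac1{\zeta_i\psi(\zeta_i)}\Big)f^T\psi(W)f. \tag{10}$$

We claim that the sum in (10) is $O(\mu)$. For every $j$,
$$\frac1{\zeta\psi(\zeta)}\le\frac{\sigma_j}{\zeta}+\frac{\zeta}{\sigma_j}.$$
So the points $\zeta_i$ in $[\sigma_j/\mu,\sigma_j\mu]$ contribute at most $4\mu$. These $p$ intervals cover $[\zeta_0,\mu^{1-\tau}]$, and it remains to treat $[\mu^{1-\tau},\Lambda]$.

If $\tau=1$, the bound with $j=1$ shows that these remaining points contribute at most $2+2\Lambda\mu$. If $\tau=2$, then $\psi\ge1$, and they contribute at most $2\mu$. This proves the claim.

Since $\mu^2<\mu/\delta$, (10) gives $A^{-1}\lesssim(\mu/\delta)\bar B$. Thus $m_p\gtrsim\delta/\mu$.

*Lower bound.* For bounded $\kappa$ there is nothing to prove, since $g_{K+1}\ge g_K$ and $I\in\mathcal S(\kappa,b)$. We construct a direct sum of $p+1$ blocks. Each block needs a node at its own scale, so any $p$ nodes fail on at least one block.

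Let $t_0=\min\{2/5,(4b-2)/3\}$ if $\tau=1$, and $t_0=1/2$ if $\tau=2$. Assume that $\kappa\ge1/t_0$, and put

$$\delta=(t_0\kappa)^{-1/(2p+\tau)}\le1,\qquad\lambda_j=t_0\delta^{2j+\tau-1}\le\tfrac12\quad(j=0,\dots,p).$$

Thus $1/\delta\asymp\mu$. Define

$$h(v)=\tfrac32-2v+v^2\quad(\tau=1),\qquad h(v)=(1-v)/\delta\quad(\tau=2).$$

For $v=e^{i\theta}$, the real part of $h$ is $2(\cos\theta-\frac12)^2$ and $(1-\cos\theta)/\delta$, respectively. In both cases, on the unit circle,

$$\operatorname{Re}h\ge0,\qquad(\operatorname{Im}h)^2\le9(\delta+\operatorname{Re}h)/\delta. \tag{11}$$

Take $v_0=e^{i\pi/3}$ if $\tau=1$, and $v_0=e^{i\delta}$ if $\tau=2$. Then

$$\operatorname{Re}h(v_0)\le\delta,\qquad|\operatorname{Im}h(v_0)|\ge1/2. \tag{12}$$

Now put

$$r_j(v,z)=\lambda_j\big(\delta+h(v)\big)+c_j(1-z)^{1/2},\qquad c_j=1-\lambda_j\big(\delta+h(0)\big)\in[0,1].$$

Let $R_j=r_j(Z\otimes I,I\otimes Z)$, with $Z$ of order $n$. Since $r_j(0,0)=1$, we can write $R_j=I-2L_j$ with $L_j$ strictly lower triangular. Let $A_j=I-L_j-L_j^T$ and $A=A_0\oplus\dots\oplus A_p$.

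**Step 1: $A\in\mathcal S(\kappa,b)$.** The nonconstant coefficients of $(1-z)^{1/2}$ are negative and sum to $-1$. If $\tau=1$, this gives

$$2\|L_j\|\le3\lambda_j+c_j\le1+3t_0/2\le2b .$$

If $\tau=2$, the nonconstant coefficients of $r_j$ are nonpositive and sum to $-(1-\delta\lambda_j)$. So $\|L_j\|<1/2$, and $A_j$ is a strictly diagonally dominant M-matrix.

On the torus, $\operatorname{Re}(1-z)^{1/2}\ge|\operatorname{Im}(1-z)^{1/2}|$. By (11) and Lemma 1.3(a),
$$A_j\ge\delta\lambda_jI\ge\delta\lambda_pI=\kappa^{-1}I .$$

**Step 2: $m_{p+1}(A)\gtrsim\delta$.** Fix a block, and write $\lambda=\lambda_j$ and $r_j=a+is$ on the torus. By (11),

$$s^2\le18\lambda a/\delta+2a^2\le18a(\lambda+a)/\delta .$$

On this block, $\lambda I+A_j\le2C_\lambda$. Lemma 1.3(a) and the Cauchy–Schwarz inequality give

$$|y^TSx|^2\le(36/\delta)\,(x^TA_jx)\,(y^TC_\lambda y).$$

Also $C_\lambda\le\lambda I+A_j\le2A_j/\delta$. By (5), $B_\lambda^{-1}\le38A_j/\delta$ on this block. The equally weighted mixture with nodes $\lambda_0,\dots,\lambda_p$ therefore shows that

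$$m_{p+1}(A)\ge\frac{\delta}{38(p+1)}\qquad\text{for every }n .$$

**Step 3: $m_p(A)\lesssim\delta^2$ for large $n$.** In block $j$, take the vector $y_n$ of Lemma 1.3(b) at the point $(v_0,1)$. Again write $\lambda=\lambda_j$, and let $r_j(v_0,1)=a+is$. By (12), $\delta\lambda\le a\le2\delta\lambda$ and $|s|\ge\lambda/2$.

Lemma 3.1(a) gives $\|M_\sigma^{-1}\|\le\kappa$. Hence, uniformly in $\sigma$,

$$\lim_{n\to\infty}\frac{(Ay_n)^*B_\sigma(Ay_n)}{y_n^*Ay_n}=\operatorname{Re}\frac{a}{\sigma+(1-\sigma)(a+is)}\le\frac{a(\sigma+a)}{\sigma^2+(1-\sigma)^2s^2}. \tag{13}$$

The last denominator is at least $(\sigma^2+\lambda^2)/16$. So (13) is at most

$$32\delta\Big(\frac{\sigma\lambda}{\sigma^2+\lambda^2}+2\delta\Big),$$

and this is at most $96\delta^2$ unless $\sigma\in(\delta\lambda_j,\lambda_j/\delta)$.

These $p+1$ open intervals are disjoint, because $\lambda_{j+1}/\delta=\delta\lambda_j$. Any $p$ nodes miss one of them. Testing in the corresponding block gives $m_p(A)\le97\delta^2$ for all large $n$.

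Steps 2 and 3 give $m_{p+1}(A)/m_p(A)\gtrsim1/\delta\asymp\mu$. ∎

**Corollary 3.5.** Let $J=\lceil\log_2\kappa\rceil$. Use $J+1$ equally weighted processors with the choice (8) and

$$\xi_j=\beta_j=2-2^{1-j},\qquad j=0,\dots,J .$$

Then, for every $A\in\mathcal S(\kappa,b)$ and either version of $g_\infty$,

$$1-\rho(H)=1-\|H\|_A\gtrsim g_\infty(A)/\log\kappa ,$$

with a constant depending only on $b$ and $\bar q$.

**Proof.** Given $\sigma\in[0,1]$, let $\sigma'$ be the smallest of the nodes $2^{-j}$ with $\sigma'\ge\sigma$. Either $\sigma'\le2\sigma$ or $\sigma'\le1/\kappa$. In both cases $C_{\sigma'}\le2C_\sigma$.

Lemma 3.1(a) also gives $C_{\sigma'}^{-1}\le(1+\Lambda)C_\sigma^{-1}$. By (5), $B_\sigma\le(1+\Lambda)B_{\sigma'}$. Every mixture is therefore at most $(1+\Lambda)(J+1)$ times the equally weighted mixture with nodes $2^{-j}$. Now apply Theorem 3.2 and the construction in its proof. ∎

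**Remark 3.1.** An unbounded gain requires nodes close to $0$. If all nodes are at least $\sigma_0>0$, then $B_\sigma\le I/\sigma_0$, and (7) bounds the speed by $C\lambda_{\min}(A)/\sigma_0$. One processor with node $1$ performs damped Jacobi steps and already has speed $\gtrsim\lambda_{\min}(A)$. For H-matrices with $\rho\ge1/2$, the range $\xi_t,\beta_t<2/(1+\rho)$ of [1] gives $\sigma_0=1/3$. Inside that range, additional processors gain only a constant factor in our setting.

**Remark 3.2.** The slowness found in Step 3 persists over any prescribed number of steps. The vector $y_n$ is an approximate eigenvector of every half-sweep, and hence of $H$, uniformly over admissible choices. Apply (7) to its real and imaginary parts. This shows that the corresponding scalar has real part at least $1-O(\delta^2)$. Thus, for large $\kappa$, each fixed $l$ and all large $n$, every admissible $K$-processor method satisfies $\|H^l\|_A\ge(1-C'\delta^2)^l$, with $C'$ independent of $l$.

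## 4 Examples

The values in this section come from closed formulas; no computer experiment is used. As in [1], the Jacobians are those of almost linear systems $Tx+\phi(x)=f$ with a diagonal mapping $\phi$.

**Example 1 (fractional diffusion).** For $0\le\nu\le2$, let $T_\nu$ be the Toeplitz matrix of order $n$ with symbol $|2\sin(\theta/2)|^\nu$. Fix $1<\nu\le2$. Then $T_\nu=(t_{i-j})$ is the fractional centred difference matrix for the Riesz derivative. Its coefficients satisfy [18]

$$t_k=t_{-k}\le0\ \ (k\ne0),\qquad\sum_kt_k=0,\qquad|t_k|=O(|k|^{-1-\nu}).$$

Suppose that $\phi'(x^*)=\varepsilon I$. The scaled Jacobian

$$A=(\varepsilon I+T_\nu)/(\varepsilon+t_0)$$

is an M-matrix in $\mathcal S(\kappa,1/2)$, with $\kappa\asymp1/\varepsilon$.

**Theorem 4.1.** Let $1<\nu\le2$ and $u=2/\nu-1$. In either version, for all sufficiently small $\varepsilon$ and all $n\ge n_0(\varepsilon)$,

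$$g_K(A)\asymp\varepsilon^{d},\qquad d=\frac{1-u}{2-u^p}.$$

The constants and thresholds may depend on $\nu$, $K$ and $\bar q$.

**Proof.** By Theorem 3.2, we must show that $m_p\asymp\delta$, where $\delta=\varepsilon^d$. Put

$$\theta_j=\delta^{(2-u^{p-j})/(2\nu-2)},\qquad j=0,\dots,p,$$

with $u^0=1$. These numbers are nondecreasing in $j$ and tend to zero with $\varepsilon$. Direct substitution gives

$$\theta_0^\nu=\varepsilon,\qquad\theta_{j-1}^\nu=\delta^2\theta_j^{2-\nu},\qquad\delta^2\le\theta_j^{2\nu-2}\le\theta_p^{2\nu-2}=\delta. \tag{14}$$

Let $a+is$ be the symbol of $R$. Since $0<\sum_{k\ge1}k|t_k|<\infty$, we have $|s|\lesssim|\theta|$ on $[-\pi,\pi]$, and $|s|\asymp|\theta|$ near zero. Also $a\asymp\varepsilon+|\theta|^\nu$.

*Upper bound.* At $\theta=\theta_j$, the right side of (13) is at most a constant times

$$\min\big(\theta_j^\nu/\sigma,\ \sigma\theta_j^{\nu-2}\big)+\theta_j^{2\nu-2}.$$

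This is at most $2\delta$ unless $\sigma\in(\delta\theta_j^{2-\nu},\theta_j^\nu/\delta)$. By (14), these $p+1$ open intervals are disjoint. Any $p$ nodes miss one of them, so $m_p\lesssim\delta$ for large $n$.

*Lower bound.* Let $\Theta=T_2^{1/2}$. Lemma 1.2 gives $T_\nu\le\Theta^\nu$ and $T_{2-\nu}\le\Theta^{2-\nu}$.

We also need $\Theta^\nu\le2T_\nu$. Comparisons of this type are known [19], and we include the short argument. The sine vectors diagonalize $\Theta$, so odd periodic extension gives

$$(\Theta^\nu)_{ij}=\sum_{k\in\mathbb Z}\big(t_{i-j+k(2n+2)}-t_{i+j+k(2n+2)}\big).$$

Hence the $i$-th absolute row sum of $\Theta^\nu-T_\nu$ is at most $\Delta_i=\sum_{j\notin[1,n]}|t_{i-j}|$. This number is the $i$-th row sum of $T_\nu$. By diagonal dominance,
$$\Theta^\nu-T_\nu\le\operatorname{diag}(\Delta_i)\le T_\nu .$$
Consequently $A\asymp\varepsilon I+\Theta^\nu$.

Take the nodes $\sigma_j=\theta_{j-1}^\nu/\delta=\delta\theta_j^{2-\nu}$ for $j=1,\dots,p$. Split $x=x_1+\dots+x_p+x_\infty$ according to the spectral subspaces of $\Theta$ for

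$$[0,\theta_1],\quad(\theta_1,\theta_2],\quad\dots,\quad(\theta_{p-1},\theta_p],\quad(\theta_p,\infty).$$

The squared energy norms of the pieces have sum $\lesssim\|x\|_A^2$.

For $j\le p$, we have $\sigma_j\|x_j\|^2\lesssim\|x_j\|_A^2/\delta$; for $j=1$ this uses $\theta_0^\nu=\varepsilon$. Moreover,

$$\|Sx_j\|^2\lesssim x_j^T\Theta^2x_j\lesssim\theta_j^{2-\nu}\|x_j\|_A^2 .$$

By (5) and $C_\sigma\ge\sigma I$, it follows that $\|x_j\|_{\sigma_j}^2\lesssim\|x_j\|_A^2/\delta$.

For the last piece, again $\sigma_p\|x_\infty\|^2\lesssim\|x_\infty\|_A^2/\delta$. Lemma 1.3(a) gives

$$|y^TSx_\infty|^2\lesssim(y^TT_\nu y)(x_\infty^TT_{2-\nu}x_\infty)\lesssim\theta_p^{2-2\nu}\|y\|_A^2\|x_\infty\|_A^2 .$$

Using $A\le\Lambda C_{\sigma_p}$, (5) and (14), we obtain $\|x_\infty\|_{\sigma_p}^2\lesssim\|x_\infty\|_A^2/\delta$.

Absorb $x_\infty$ into $x_p$. Then

$$\|x\|_A^4=\Big(\sum_j(Ax)^Tx_j\Big)^2\le\sum_j(Ax)^TB_{\sigma_j}(Ax)\cdot\sum_j\|x_j\|_{\sigma_j}^2\lesssim\frac{\|x\|_A^2}{\delta}\sum_j(Ax)^TB_{\sigma_j}(Ax).$$

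Therefore $m_p\gtrsim\delta$. ∎

**Table 2.** The exponent $d$, where $p=K$ in the symmetric version and $p=2K$ in the unsymmetric version

| $\nu$ | $p=1$ | $p=2$ | $p=3$ | $p=4$ | limit as $p\to\infty$ |
|---|---|---|---|---|---|
| $4/3$ | $1/3$ | $2/7$ | $4/15$ | $8/31$ | $1/4$ |
| $3/2$ | $2/5$ | $6/17$ | $18/53$ | $54/161$ | $1/3$ |
| $2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

For $1<\nu<2$, every additional processor strictly lowers the exponent. For ordinary diffusion ($\nu=2$), no fixed number of processors changes it.

**Example 2 (outside the admissible range).** The restrictions on the parameters cannot simply be dropped. Let

$$A=I-c(Z+Z^T),\qquad c=\frac r{1+r^2},\qquad r=e^{-\theta}\in(0,1).$$

The entries of its inverse are

$$(A^{-1})_{ij}=\frac{\cosh((n+1-|i-j|)\theta)-\cosh((n+1-i-j)\theta)}{2c\,\sinh\theta\,\sinh((n+1)\theta)}.$$

Put $X_r=(I-rZ)^{-1}(I-rZ^T)^{-1}$. The injective map $X\mapsto X-ZXZ^T$ sends $X_r$ to the matrix $(r^{i+j-2})$. It sends $A^{-1}$ to the matrix with entries $\sinh((n+2-i-j)\theta)/(c\sinh((n+1)\theta))$. This yields a formula of Gohberg–Semencul type [20]:

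$$A^{-1}=\frac{1+r^2}{1-r^{2n+2}}\big(X_r-r^{2n}X_{1/r}\big).$$

When all four parameters of a processor equal $\omega$, we have $I-QP=\omega(2-\omega)X_{\omega c}A$. Hence two such processors, with $q_1=q_2=1$ and

$$\omega_1=1+r^2,\qquad\omega_2=1+r^{-2},\qquad\frac{w_2}{w_1}=r^{2n+4},\qquad\gamma=\frac{1+r^{2n+4}}{(1-r^2)(1-r^{2n+2})},$$

give $H=0$. By Theorem 4.1 with $\nu=2$, any fixed number of admissible processors has speed only of order $\kappa^{-1/2}$ on these matrices, for $r$ close to $1$ and large $n$.

For the linear part of the test problem in [1], $c=1/8$, so $\omega_1=8(4-\sqrt{15})$ and $\omega_2=8(4+\sqrt{15})$. The second sweep amplifies errors exponentially in $n$, so this identity is meaningful only in exact arithmetic.

## 5 Conclusions

We have studied positive definite Jacobians with a common splitting, scalar weights and admissible parameters. In this setting, processors that differ only in their parameters can beat the best single processor by an unbounded factor. In the energy norm, the largest factor has order $\kappa^{1/5}$ for each fixed bound $b>1/2$ on $\|L\|$, and order $\kappa^{1/6}$ under Young's condition. For symmetric sweeps the orders are $\kappa^{1/3}$ and $\kappa^{1/4}$, and they describe the R-factor. Two processors attain each of these orders.

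Three questions remain open. We have not determined the largest gain in the R-factor for unsymmetric sweeps. Our upper bounds do not cover non-scalar diagonal weights. Finally, for the class of all symmetric H-matrices with positive diagonal, Theorem 3.4 only places the exponent between $1/(2p+2)$ and $1/(2p+1)$.
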